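# Local Whittle Smoothing for Spectral Densities with Exponentially Large Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies local likelihood estimation of the log-spectral density $m$ of a stationary Gaussian series of length $n$. We assume that $|m''|\le L$, where $L$ may grow as fast as $n$, so the spectral density may vary by a factor $e^{cn}$. Let $\tau$ be the group delay of the associated minimum-phase filter, and suppose that $n+2\tau\ge\epsilon n$ at all frequencies. We construct a randomized local linear Whittle estimator that is asymptotically normal whenever its bandwidth satisfies $nh\to\infty$ and $Lh^2\to0$. It has the bias found by Fan and Kreutzberger (1998), and their variance with $n$ replaced by $n+2\tau(\lambda)$. No estimator of the same smoothed value has a smaller local minimax risk. Where $n+2\tau(\lambda)\le-\epsilon n$, the value $m(\lambda)$ cannot be estimated even to within $o(n)$. The fit based on the ordinary periodogram can already be inconsistent at $L=2\log n$.

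KEY WORDS: Christoffel function, dynamic range, group delay, leakage, local linear fit, Whittle likelihood.

## 1 Introduction

A spectral density can vary over many orders of magnitude, and its weak frequencies are then hard to observe. Let $\{X_t\}$ be a zero mean stationary Gaussian process with

$$E(X_sX_{s+u})=\int_{-\pi}^{\pi}e^{iu\omega}f(\omega)\,d\omega,\qquad m=\log f .$$

Most estimators of $f$ from $X_1,\dots,X_n$ start from the periodogram

$$I^{(n)}(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-it\lambda}\Big|^2 .$$

Fan and Kreutzberger (1998) fitted a line to $m$ near $\lambda$ by maximizing Whittle's likelihood, weighted by a kernel $K$ with bandwidth $h$. For a fixed, smooth, positive $f$, their main theorem gives asymptotic normality, with interior bias and variance

$$\tfrac12h^2m''(\lambda)\mu_2(K)\qquad\text{and}\qquad 2\pi\nu_0(K)/(nh). \tag{1.1}$$

Here $\mu_2(K)=\int u^2K$ and $\nu_0(K)=\int K^2$. (They write $\pi$ in place of $2\pi$, which is correct if $n$ counts the periodogram ordinates used.) Only the curvature of $m$ appears in (1.1). However, the periodogram leaks power from strong frequencies to weak ones, so the theorem is far from uniform over spectra with large dynamic range $\max f/\min f$.

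Later work falls into two groups. The first keeps the dynamic range bounded. It includes the limit theory for nonlinear series of Liu and Wu (2010) and Kreiss, Leucht and Paparoditis (2024), the optimality theory of Golubev, Nussbaum and Zhou (2010) and Klockmann and Krivobokova (2024), and the boundary analysis of McElroy and Politis (2024).

The second group reduces leakage. See Thomson (1982) and Karnik, Romberg and Davenport (2022) for multitapers, Sykulski et al. (2019) for debiasing, and Das, Subba Rao and Yang (2021) for boundary extension. The closest results are those of Dahlhaus (1988, 1990), who let the spectrum change with $n$ and showed that tapering restores good behavior. His classes allow narrower peaks than ours, but their dynamic range is polynomial in $n$.

How large can the dynamic range be before (1.1) fails for every estimator, and what takes its place? Write $m(\omega)=m_0+\sum_{j\ge1}m_j\cos j\omega$ and define

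$$n_m(\omega)=n+\sum_{j\ge1}jm_j\cos j\omega . \tag{1.2}$$

The sum is twice the group delay of the minimum-phase filter with gain $f^{1/2}$. We show that $n_m(\lambda)$ is the effective sample size at frequency $\lambda$. Suppose that $\|m''\|_\infty=O(n)$.

- If $n_m\ge\epsilon n$ everywhere, a local Whittle fit to a modified periodogram is asymptotically normal, with $n_m(\lambda)$ in place of $n$ in (1.1). This variance is optimal for the smoothed value being estimated.
- If $n_m(\lambda)\le-\epsilon n$, the data carry exponentially little information about $m(\lambda)$.

Thus the original limit law extends from fixed spectra to all curvatures $o(n)$. At curvature of order $n$ the optimal variance changes, and at some frequencies it is smaller than (1.1). We know of no earlier limit law or efficiency bound for spectral estimates in this range.

The function (1.2) is familiar in approximation theory. When nonnegative, it is proportional to the equilibrium density for the weight $f$; see Saff and Totik (1997). Lemmas 1 and 2 below are variants of known asymptotics for varying weights (Totik, 2000; McLaughlin and Miller, 2006), proved here in the form we need. Our contribution is the estimator and the statistical theory.

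Section 2 constructs the estimator, and Section 3 compares it with the periodogram-based fit. The theorems are stated in Section 4 and proved in Section 5.

## 2 Estimation of spectral density

Let $\mathcal P_n$ be the space of functions $P(\omega)=\sum_{t=1}^np_te^{i\{t-(n+1)/2\}\omega}$, and put $X[P]=\sum_tp_tX_t$. Then

$$E\,X[P]\overline{X[Q]}=\int_{-\pi}^{\pi}P\bar Qf\,d\omega . \tag{2.1}$$

We choose functions $P$ for which $|P|^2f$ is concentrated near one frequency. They depend on a rough guess $g(\omega)=\sum_{j=1}^dg_j\cos j\omega$ of the shape of $m$, and on a tolerance $\beta\ge1$ for the slope of $m-g$.

The tolerance determines a taper, built by the product method of Ingham (1934). With $F_j(x)=\sin\{(j+\frac12)x\}/\{(2j+1)\sin(x/2)\}$, let

$$\phi(x)=\prod_{i=1}^{\lceil\log_2(\pi\beta)\rceil}F_{2^{i+1}}(x)^{\lceil2^{1-i}\pi\beta\rceil}.$$

This is an even trigonometric polynomial with $\phi(0)=1$. Its degree $p$ and its values on $[-\pi,\pi]$ satisfy

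$$\beta\le p\le C\beta\log(2\beta),\qquad|\phi(x)|\le\min\{1,e^{1-\beta|x|}\}. \tag{2.2}$$

Indeed, $|F_j|\le1$, and $|F_{2^{i+1}}(x)|<1/4$ for $2^{-i}\pi\le|x|\le\pi$. The $i$th factor therefore gives the bound on $2^{-i}\pi\le|x|\le2^{1-i}\pi$, and all remaining points have $|x|\le1/\beta$.

The guess determines the frequencies. Put $q=n-2p$ and

$$\theta(\omega)=q\omega+\sum_{j=1}^dg_j\sin j\omega,\qquad\omega_k=\theta^{-1}(2\pi k),\qquad\ell_k(\omega)=\prod_{l=k+1}^{k+q-1}\frac{\sin\{(\omega-\omega_l)/2\}}{\sin\{(\omega_k-\omega_l)/2\}} . \tag{2.3}$$

The $\ell_k$ are the Lagrange interpolation functions in $\mathcal P_q$ for these nodes. The modified periodogram is

$$Y_k=X[\phi(\cdot-\omega_k)\ell_k],\qquad I_k=\theta'(\omega_k)|Y_k|^2/(2\pi).$$

For $g=0$ this is a tapered periodogram. If $\phi$ is also replaced by $1$, it is $I^{(n)}(2\pi k/n)$.

Let $(\hat a,\hat b)$ maximize the local Whittle likelihood

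$$\sum_{0<k<q/2}\big[-I_ke^{-a-b(\omega_k-\lambda)}-a-b(\omega_k-\lambda)\big]K\{(\omega_k-\lambda)/h\}. \tag{2.4}$$

The taper causes a bias that depends on the local slope. We remove it explicitly, in the spirit of Sykulski et al. (2019). Define

$$J(b)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{1-\phi^2(x)\cosh(b\sin x)}{\sin^2(x/2)}\,dx,\qquad\hat m_{g,\beta}(\lambda)=\hat a-\log\Big\{1-\frac{J([\hat b-g'(\lambda)]_\beta)}{\theta'(\lambda)}\Big\},$$

where $[\cdot]_\beta$ is projection onto $[-\beta,\beta]$. If $\theta$ is not increasing, or the construction is otherwise undefined, the estimate is set to zero.

We use two choices of $(g,\beta)$. The *simple estimator* takes $g=0$ and $\beta=2L$, where $L\ge1$ is a known bound on $|m''|$.

The *automatic estimator* $\hat m$ needs no such bound. Let $\mathcal M_n$ consist of the even periodic functions with $\|m''\|_\infty\le n\log n$ and $n_m\ge n/\log n$. Let $\mathcal N_0$ be a maximal $n^{-1/5}$-separated subset, in supremum norm, of its members with $m_0=0$. Let $\check m$ maximize the exact Gaussian likelihood over $\mathcal N=\mathcal N_0+n^{-1/5}\mathbb Z$. Draw $U$ uniformly from $[1/4,3/4]$, independently of the data, and take

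$$d=\lfloor n^{1/20}\rfloor,\qquad\Delta=n^{4/5},\qquad g_j=\Delta\lfloor\check m_j/\Delta+U\rfloor,\qquad\beta=n^{49/50}. \tag{2.5}$$

The rounding is a randomized form of Le Cam's discretization device. With high probability it makes $g$ coincide with a function that does not depend on the data, so no sample splitting is needed. The exponents are chosen for convenience, and we make no claim that $\check m$ is cheap to compute.

## 3 Comparisons with other methods

Two examples show what the modification achieves.

**Example 1.** Let $m(\omega)=2(\log n)\cos\omega$ and $\lambda=\pi/2$, with $n$ a multiple of four, so that $m(\lambda)=0$. Let $\hat m_{\rm LK}(\lambda)$ be the intercept of the local Whittle fit to the ordinary periodogram, with a symmetric kernel, $h\to0$ and $nh\to\infty$. This estimator is inconsistent.

To see this, note that the normalized kernel weights $\varpi_k$ are symmetric about $\lambda$. The likelihood equation for $a$ and Jensen's inequality give

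$$\hat m_{\rm LK}(\lambda)\ge\sum_k\varpi_k\log I^{(n)}(2\pi k/n).$$

At every frequency $\omega$,

$$EI^{(n)}(\omega)\ge\frac1{2\pi n}\int_{-1}^1\sin^2\{n(x-\omega)/2\}f(x)\,dx\ge c\,n^{2\cos1-1}\ge c\,n^{0.08}.$$

Each ratio $I^{(n)}(\omega)/EI^{(n)}(\omega)$ is bounded below by a $\chi_1^2/2$ variable, so the negative part of its logarithm has bounded mean. Hence $\hat m_{\rm LK}(\lambda)\ge0.08\log n-O_P(1)$. By Theorem 1 below, both estimators of Section 2 obey the usual limit law here when $h^2\log n\to0$.

**Example 2.** Let $m(\omega)=an\cos\omega$ with $a>0$. The dynamic range is $e^{2an}$, and $n_m(\omega)=n(1+a\cos\omega)$.

For $a<1$, the asymptotic variance of $\hat m(\lambda)$ is that in (1.1) divided by $1+a\cos\lambda$. It is smaller than (1.1) for $\lambda<\pi/2$ and larger for $\lambda>\pi/2$. For $a>1$, estimation is impossible wherever $1+a\cos\lambda<0$. The threshold $a=1$ corresponds to the transition found by Gross and Witten (1980) for Toeplitz determinants with this symbol.

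## 4 Sampling properties

The process is Gaussian. The function $m$, the numbers $L$ and $h$, and the frequency $\lambda\in[0,\pi]$ are nonrandom and may all depend on $n$. Our conditions are as follows, with arbitrary fixed constants $C_0$ and $\epsilon>0$.

- (i) $m$ is even and $2\pi$-periodic, $m'$ is Lipschitz, and $\|m''\|_\infty\le L$, where $1\le L\le C_0n$.
- (ii) $n_m(\omega)\ge\epsilon n$ for all $\omega$.
- (iii) $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.
- (iv) $nh\to\infty$ and $Lh^2\to0$.

Condition (ii) is automatic if $L\le n/2$, by (5.2) below.

Let $D=\{u\in[-1,1]:0\le\lambda+hu\le\pi\}$ and $x(u)=(1,u)^T$. Define the equivalent kernel, the bias and the variance by

$$S_D=\int_Dxx^TK\,du,\qquad K^*(u)=(1,0)S_D^{-1}x(u)K(u)1_D(u),\qquad\nu=\int K^{*2},$$

$$B(m)=\int K^*(u)\{m(\lambda+hu)-m(\lambda)\}\,du,\qquad\sigma_n^2=\frac{2\pi\nu}{n_m(\lambda)h}.$$

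At interior points $K^*=K$. At all points $B(m)=O(Lh^2)$.

**Theorem 1.** *Under Conditions (i)–(iv), the automatic estimator satisfies*

$$\sigma_n^{-1}\{\hat m(\lambda)-m(\lambda)-B(m)+O(L^2h^4)\}\xrightarrow{\mathcal D}N(0,1), \tag{4.1}$$

*where the $O$-term is nonrandom. If $L\log(2L)=o(n)$, the same holds for the simple estimator.*

The theorem holds along every sequence $(m,\lambda)$, so the convergence is uniform and includes the boundary.

**Corollary 1.** *Under Conditions (i)–(iv), the estimator $\hat f=\exp(\hat m)$ satisfies*

$$\sigma_n^{-1}\{\hat f(\lambda)/f(\lambda)-1-B(m)+O(L^2h^4)\}\xrightarrow{\mathcal D}N(0,1).$$

*Here and in (4.1), $n_m(\lambda)$ may be replaced by the observable quantity $\theta'(\lambda)$.*

The next result shows that $\sigma_n^2$ cannot be reduced without changing the centering. Let $\mathcal U_n(T)$ be the set of even periodic $m^*$ with

$$\|m^*-m\|_\infty+h^2\|(m^*-m)''\|_\infty\le T\sigma_n .$$

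**Theorem 2.** *Assume Conditions (i)–(iv). Let $\lambda\in(0,\pi)$ be fixed, or let $\lambda=ch$ with $c\ge0$ fixed. Then every sequence of possibly randomized estimators $\tilde m$ satisfies*

$$\lim_{T\to\infty}\liminf_{n\to\infty}\sup_{m^*\in\mathcal U_n(T)}E_{m^*}\min\big[\sigma_n^{-2}\{\tilde m-m^*(\lambda)-B(m^*)\}^2,\,T\big]\ge1 .$$

*If $h\asymp(L^2n)^{-1/5}$, equality holds for $\tilde m=\hat m(\lambda)$.*

Finally, a condition like (ii) is necessary.

**Theorem 3.** *Assume Condition (i), and suppose that $n_m(\lambda)\le-\epsilon n$. There is a constant $c>0$ such that, for all large $n$, some even periodic $m^*$ satisfies $\|m^{*\prime\prime}\|_\infty\le2L$ and $m^*(\lambda)\ge m(\lambda)+cn$, while the laws of $(X_1,\dots,X_n)$ under $m$ and $m^*$ are within $e^{-cn}$ in total variation.*

**Remark 1.** Let $f$ be fixed, positive and twice continuously differentiable. Then $n_m/n\to1$, and for fixed $0<\lambda<\pi$, (4.1) becomes

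$$\sqrt{nh}\,\{\hat m(\lambda)-m(\lambda)-\tfrac12h^2m''(\lambda)\mu_2(K)+o(h^2)\}\xrightarrow{\mathcal D}N(0,2\pi\nu_0(K)).$$

At $\lambda=ch$, the constants $\mu_2(K)$ and $\nu_0(K)$ are replaced by $\int u^2K^*$ and $\nu$. These are the limit laws of Fan and Kreutzberger (1998). Their condition $(\log n)^4h\to0$ is not needed, though we ask for bounded variation of $K$. For general $L$, the bandwidth $h\asymp(L^2n)^{-1/5}$ gives an error $O_P\{(L/n^2)^{1/5}\}$.

**Remark 2.** Theorem 1 requires $n_m$ to be positive at all frequencies. If $n_m$ changes sign, Theorem 3 covers the frequencies where it is negative and of order $n$. We do not treat the remaining frequencies in that case.

## 5 Proofs

Integrals in $\omega$ are over one period. Since $\sum j^4m_j^2\le2L^2$ whenever $\|m''\|_\infty\le L$, the Cauchy–Schwarz inequality gives

$$\sum_{j>d}|m_j|\le CLd^{-3/2},\qquad\sum_{j>d}j|m_j|\le CLd^{-1/2},\qquad\sum_{j\le d}j^2|m_j|\le CLd^{1/2}, \tag{5.1}$$

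$$|n_m-n|\le\sum_jj|m_j|\le\pi L/\sqrt3,\qquad|n_m(\omega)-n_m(\omega')|\le CL|\omega-\omega'|^{1/2}. \tag{5.2}$$

Put $\eta=n^{-10}$ and

$$s_k(\omega)=\frac{\sin[\{\theta(\omega)-\theta(\omega_k)\}/2]}{\sin\{(\omega-\omega_k)/2\}} .$$

**Lemma 1.** *Let $q\le n$ and $1\le d\le n^{3/4}$. Define $\theta,\omega_k,\ell_k$ by (2.3), allowing any real constant $\alpha$ to be added to $\theta$. Suppose that $\theta_*=\min\theta'\ge n^{4/5}$ and $\sum j^2|g_j|\le d\theta_*/4$. Then the following hold uniformly.*

*(a) For real $\omega$, $\ \ell_k(\omega)e^{\{g(\omega)-g(\omega_k)\}/2}=\{1+O(\eta)\}\,s_k(\omega)/\theta'(\omega_k)$.*

*(b) If $k\not\equiv l\pmod q$, then $\int s_ks_l=O(\eta)$.*

*(c) If $\Phi$ is entire and $2\pi$-periodic, and $|\Phi|\le Ce^{\theta_*/(4d)}$ on $|\operatorname{Im}x|\le1/d$, then*

$$\int s_k^2(\omega_k+x)\Phi(x)\,dx=2\pi\theta'(\omega_k)\Phi(0)+\int_{-\pi}^{\pi}\frac{\Phi(x)+\Phi(-x)-2\Phi(0)}{4\sin^2(x/2)}\,dx+O(\eta).$$

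**Proof.** For $|y|\le1/d$,

$$|\theta'(\omega+iy)-\theta'(\omega)|\le2d^{-1}\sum j^2|g_j|\le\theta_*/2 .$$

Thus $\operatorname{Im}\theta(\omega+iy)$ has the sign of $y$ and modulus at least $\theta_*|y|/2$. Let $\Theta=e^{i\theta}$. In this strip, $\Theta-1$ vanishes only at the nodes, and these zeros are simple. On the lines $\Gamma_\pm=\{\operatorname{Im}\omega=\pm1/d\}$ we have $|\Theta^{\pm1}|\le\zeta=e^{-\theta_*/(2d)}$. Since $\theta_*/d\ge n^{1/20}$, $\zeta$ is smaller than every negative power of $n$.

(a) Put $z=e^{i\omega}$, $G(z)=\sum g_jz^j$ and $R(z)=\prod_{k=1}^q(z-e^{i\omega_k})$. Then $\Theta=e^{i\alpha}z^qe^{\{G(z)-G(1/z)\}/2}$. The function $W=Re^{G/2}/(\Theta-1)$ is analytic and zero-free on the annulus $e^{-1/d}\le|z|\le e^{1/d}$. It has the two representations

$$W=\frac{-R(z)e^{G(z)/2}}{1-\Theta}=\frac{e^{-i\alpha}z^{-q}R(z)e^{G(1/z)/2}}{1-\Theta^{-1}} .$$

The first numerator is analytic and zero-free in $|z|<1$. The second is so in $|z|>1$, including infinity. Hence $W$ has winding number zero, and $\log W=\sum_{j\in\mathbb Z}c_jz^j$ on the annulus.

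Compute $c_j$ on the inner circle when $j<0$, and on the outer circle when $j>0$. The numerators contribute nothing, so $|c_j|\le2\zeta e^{-|j|/d}$ for $j\ne0$. Therefore $|W|$ is constant on $|z|=1$ up to a factor $1+O(\eta)$. The real function $\ell_ke^{g/2}/s_k$ is continuous and zero-free, with modulus proportional to $|W|$. Evaluating it at $\omega_k$ proves (a).

(b) We have

$$s_ks_l=\pm\frac{(1-\Theta)+(1-\Theta^{-1})}{4\sin\{(\omega-\omega_k)/2\}\sin\{(\omega-\omega_l)/2\}},$$

and each of the two terms is analytic in the strip. Integrate the first along $\Gamma_+$ and the second along $\Gamma_-$. The parts containing $\Theta^{\pm1}$ are $O(d^2\zeta)$. The other parts integrate to zero, as is seen by moving the lines to $\pm i\infty$.

(c) Use the same decomposition with $l=k$, multiplied by $\Phi$, and first move the whole integral to $\Gamma_+$. Moving the second term from $\Gamma_+$ to $\Gamma_-$ crosses a simple pole with residue $i\theta'(\omega_k)\Phi(0)$. This contributes $2\pi\theta'(\omega_k)\Phi(0)$. The parts containing $\Theta^{\pm1}$ are $O(d^2\zeta^{1/2})$. What remains is

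$$\int_{\Gamma_+}\frac{\Phi(x)+\Phi(-x)}{4\sin^2(x/2)}\,dx .$$

Since $\int_{\Gamma_+}\sin^{-2}(x/2)\,dx=0$, we may subtract $2\Phi(0)$ from the numerator and return to the real line. ∎

Define the weighted reciprocal Christoffel function

$$\kappa_m(\omega)=\sup_{0\ne P\in\mathcal P_n}\frac{|P(\omega)|^2f(\omega)}{\int|P|^2f}=f(\omega)\sum_{i=1}^n|P_i(\omega)|^2,$$

where $\{P_i\}$ is any orthonormal basis of $\mathcal P_n$ in $L^2(f)$.

**Lemma 2.** *(a) Uniformly in $\omega$ and $m\in\mathcal M_n$, $\ \kappa_m(\omega)=\{1+o(1)\}\,n_m(\omega)/(2\pi)$.*

*(b) If $\|m''\|_\infty\le L$ and $0<y\le1$, then $\kappa_m(\omega)\le Cy^{-1}\exp\{yn_m(\omega)+CLy^{3/2}\}$.*

**Proof.** (a) Take $q=n$, $d=\lfloor n^{3/4}\rfloor$ and $g_j=m_j$. By (5.1), $m=m_0+g+o(1)$ and $\theta'=\{1+o(1)\}n_m$, and Lemma 1 applies. Choose $\alpha$ so that the given $\omega$ is a node.

By Lemma 1, with $\Phi=1$ in (c), the $n$ functions

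$$\{\theta'(\omega_k)/2\pi\}^{1/2}\,\ell_k\,e^{\{g-g(\omega_k)\}/2},\qquad k=1,\dots,n,$$

have a Gram matrix within $O(n\eta)$ of the identity in operator norm. Expanding $P=\sum_kP(\omega_k)\ell_k$ gives

$$\int|P|^2f=\{1+o(1)\}\sum_{k=1}^n\frac{2\pi|P(\omega_k)|^2f(\omega_k)}{\theta'(\omega_k)} .$$

The values $P(\omega_k)$ can be chosen freely, so (a) follows.

(b) Let $\Pi_y$ denote convolution with the Poisson kernel of radius $\rho=e^{-y}$. This kernel is a probability density bounded by $C/y$. After reflecting zeros in the unit circle, $|P(\omega)|^2$ is a constant times a product of fewer than $n$ factors $|1-ae^{i\omega}|^2$ with $|a|\le1$. For $|w|\le1$,

$$|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0 .$$

It follows that $\log|P|^2\le\Pi_y\log|P|^2+ny$. Also, by (5.1),

$$m-\Pi_ym\le y(n_m-n)+\sum_j|m_j|\min(jy,j^2y^2)\le y(n_m-n)+CLy^{3/2}.$$

Add these two inequalities, exponentiate, and apply Jensen's inequality to $\Pi_y\log(|P|^2f)$. ∎

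**Lemma 3.** *Under Conditions (i) and (ii), $P(\|\check m-m\|_\infty>n^{2/3})\to0$.*

**Proof.** We use the usual argument for likelihood over a sieve (see Wong and Shen, 1995). By Kolmogorov and Tikhomirov (1961), a $\delta$-separated set of zero mean periodic functions with second derivatives bounded by $A\ge\delta$ has log-cardinality at most $C(A/\delta)^{1/2}$. Hence $\log|\mathcal N_0|\le Cn^{3/5}\log n$.

For large $n$ we have $m\in\mathcal M_n$. Let $\Sigma_m$ and $p_m$ be the covariance matrix and density of the sample. For $m^*\in\mathcal N$, let $\xi_i$ be the eigenvalues of $\Sigma_m^{-1}\Sigma_{m^*}$, and put $t=\max_i|\log\xi_i|$. Then

$$t\le\|m^*-m\|_\infty\le t+\log n . \tag{5.3}$$

The first inequality follows from (2.1). For the second, (2.1) shows that $\kappa_me^{-m}$ and $\kappa_{m^*}e^{-m^*}$ differ by a factor of at most $e^t$. By Lemma 2(a) and (5.2), $\kappa_m$ and $\kappa_{m^*}$ differ by a factor of at most $C\log^2n$. Consequently

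$$E_m(p_{m^*}/p_m)^{1/2}=\prod_i\{\cosh(\tfrac12\log\xi_i)\}^{-1/2}\le Cn^{1/4}e^{-\|m^*-m\|_\infty/4}. \tag{5.4}$$

Some $m^\circ\in\mathcal N$ lies within $2n^{-1/5}$ of $m$. By (5.3), the Kullback–Leibler divergence of $p_m$ from $p_{m^\circ}$ is $O(n^{3/5})$, and so is $E_m\log^+(p_m/p_{m^\circ})$. Therefore, with probability tending to one,

$$p_{\check m}\ge p_{m^\circ}\ge\exp(-n^{3/5}\log n)\,p_m .$$

By Markov's inequality and (5.4), the probability that some $m^*$ with $\|m^*-m\|_\infty>n^{2/3}$ has a likelihood this large is at most

$$\exp\{Cn^{3/5}\log n-n^{2/3}/8\}\sum_{m^*\in\mathcal N}e^{-|m_0^*-m_0|/8}.$$

The sum is at most $Cn^{1/5}|\mathcal N_0|$, so the bound tends to zero. ∎

We now treat a nonrandom guess.

**Lemma 4.** *Assume Conditions (i)–(iv). Let $\beta\ge1$ and $g$ be nonrandom, with $g_j=0$ for $j>d=\lfloor n^{1/20}\rfloor$. Put $\Lambda=L+\sum j^2|g_j|$, and suppose that*

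$$\sum_{j\ge1}j|m_j-g_j|\le\beta,\qquad\beta\log(2\beta)=o(n),\qquad\Lambda=o(nd),\qquad\frac{\Lambda(h+\beta^{-1})}{n}=o\{(nh)^{-1/2}\}. \tag{5.5}$$

*Then $\theta'=n_m+o(n)$ uniformly, and (4.1) holds for $\hat m_{g,\beta}$ with an $O$-term that does not depend on $(g,\beta)$.*

**Proof.** Let $r=m-g$. Then $|r'|\le\beta$, $|r''|\le\Lambda$ and $|\theta''|\le\Lambda$. Since $r'(0)=0$, we also have $|r'|\le\pi\Lambda$. By (2.2), $p=o(n)$, and $|\theta'-n_m|\le2p+\beta=o(n)$. Thus $\theta'\asymp n$, and Lemma 1 applies.

*Step 1: means.* By (2.1) and Lemma 1(a),

$$EI_k=\frac{\{1+O(\eta)\}f(\omega_k)}{2\pi\theta'(\omega_k)}\int_{-\pi}^{\pi}s_k^2(\omega_k+x)\,\phi^2(x)\,e^{r(\omega_k+x)-r(\omega_k)}\,dx .$$

Replace the exponent by $b\sin x$, where $b=r'(\omega_k)$. The two exponents differ by at most $C\Lambda x^2$, and both are at most $\beta|x|$. Since $s_k^2(\omega_k+x)\le\pi^2/x^2$, (2.2) shows that the integral changes by $O(\Lambda/\beta)$.

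The function $\Phi(x)=\phi^2(x)e^{b\sin x}$ is bounded by $e^2$ on the real line, and by $e^{2p+2\beta}$ on $|\operatorname{Im}x|=1$. By the three-lines theorem, it is bounded by $e^{2+(2p+2\beta)/d}$ on $|\operatorname{Im}x|\le1/d$. Lemma 1(c) therefore evaluates the new integral as $2\pi\{\theta'(\omega_k)-J(b)\}+O(\eta)$.

Bernstein's inequality gives $|\phi'|\le p$ and $|\phi''|\le p^2$. Hence, for $|b|\le\beta$,

$$|J(0)|\le C\int\frac{\min(1,p^2x^2)}{x^2}\,dx\le Cp,\qquad|J'(b)|\le C\beta\int e^{-\beta|x|}\,dx\le C. \tag{5.6}$$

So $|J(b)|\le Cp$, and the function $\psi(\omega)=\log\{1-J(r'(\omega))/\theta'(\omega)\}$ is Lipschitz with constant $C\Lambda/n$. By (5.5), uniformly over $|\omega_k-\lambda|\le h$,

$$\log EI_k=m(\omega_k)+\psi(\lambda)+o\{(nh)^{-1/2}\}. \tag{5.7}$$

*Step 2: correlations.* Let $\rho_{kl}=EY_k\bar Y_l/(E|Y_k|^2E|Y_l|^2)^{1/2}$. By (2.1) and Lemma 1(a), this is the normalized $L^2$ inner product of real functions $v_k$ and $v_l$, where

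$$v_k=\{1+O(\eta)\}\,e_k\,\phi(\cdot-\omega_k)\,e^{\{r-r(\omega_k)\}/2},\qquad e_k=s_k/\{2\pi\theta'(\omega_k)\}^{1/2}.$$

The $e_k$ are orthonormal up to $O(\eta)$, and $|e_k(\omega_k+x)|\le C\sqrt n/(1+n|x|)$ for $|x|\le\pi$. The factor $\phi(x)e^{\{r(\omega_k+x)-r(\omega_k)\}/2}$ differs from one by at most $C\min(1,p|x|)$. Hence $\|v_k-e_k\|_2^2\le Cp/n$, and $\rho_{kl}=o(1)$ uniformly over $k\not\equiv l$.

Let $j\ge1$ be the circular distance between $k$ and $l$ modulo $q$. The node spacings are of order $1/n$, so we also have

$$|\rho_{kl}|\le C\int|e_ke_l|\le Cj^{-1}\log(2+j).$$

This bound is square summable. By dominated convergence,

$$\max_k\sum_{l\not\equiv k}\rho_{kl}^2\to0, \tag{5.8}$$

where $l$ runs over residues modulo $q$.

Put $V_k=I_k/EI_k$. Because $\theta$ is odd, $\bar Y_k=Y_{-k}$. Gaussianity gives $\operatorname{cov}(V_k,V_l)=\rho_{kl}^2+\rho_{k,-l}^2$. By (5.8), the covariance matrix of $\{V_k:0<k<q/2\}$ is within $o(1)$ of the identity in operator norm.

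Now restrict attention to the $M\asymp nh$ of these indices with $|\omega_k-\lambda|\le h$. Let the weights satisfy $|w_k|\le C/M$ and $\sum w_k^2\asymp1/M$. By (5.8), the real and imaginary parts of the standardized $Y_k$ have a covariance matrix within $o(\sqrt M)$ of half the identity in Frobenius norm. Its operator norm is thus $o(\sqrt M)$. After diagonalization, $\sum w_k(V_k-1)$ is a linear combination of independent centered $\chi_1^2$ variables whose coefficients are uniformly $o(M^{-1/2})$. Lyapunov's theorem yields

$$\Big(\sum w_k^2\Big)^{-1/2}\sum w_k(V_k-1)\xrightarrow{\mathcal D}N(0,1). \tag{5.9}$$

*Step 3: the likelihood equations.* We use an elementary fact. Let $\mu$ be a measure on $[-1,1]$ such that the eigenvalues of $S=\int xx^Td\mu$ are bounded away from zero and infinity. For a positive function $y$, put $\mathbf s=\int(y-1)x\,d\mu$ and $H=\int yxx^Td\mu$. If $|\mathbf s|+\|H-S\|$ is small, the minimizer of $\int(ye^{-x^T\gamma}+x^T\gamma)\,d\mu$ satisfies

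$$\gamma=S^{-1}\mathbf s+O\{|\mathbf s|(|\mathbf s|+\|H-S\|)\}. \tag{5.10}$$

Indeed, the gradient at zero is $-\mathbf s$, and the Hessian is $H+O(|\gamma|)$ for $|\gamma|\le1$. Convexity confines the minimizer to $|\gamma|\le C|\mathbf s|$, and Taylor's formula gives (5.10).

Let $\delta(u)=m(\lambda+hu)-m(\lambda)-m'(\lambda)hu$. Both $|\delta|$ and $|\delta'|$ are at most $Lh^2$ on $[-1,1]$. The set $D$ contains $[0,1]$ or $[-1,0]$, so $S_D$ is uniformly nonsingular. Apply (5.10) with $d\mu=K1_D\,du$ and $y=e^\delta$. Since $\int uK^*=0$, the minimizer $\gamma^*$ satisfies

$$\gamma^*=O(Lh^2),\qquad\gamma_1^*=B(m)+O(L^2h^4).$$

It does not depend on $(g,\beta)$. With $t(u)=e^{\delta(u)-x(u)^T\gamma^*}=1+o(1)$, its defining equation is $\int_D(t-1)xK\,du=0$.

Let $u_k=(\omega_k-\lambda)/h$, $x_k=x(u_k)$ and $\mu_k=2\pi K(u_k)/\{\theta'(\lambda)h\}$. On the window, the spacings of the $u_k$ equal $2\pi/\{\theta'(\lambda)h\}$ up to a relative error $O(\Lambda h/n)$. So for functions $\chi$ with bounded supremum and variation on $[-1,1]$,

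$$\sum_{0<k<q/2}\mu_k\chi(u_k)=\int_D\chi K\,du+O\Big(\frac1{nh}+\frac{\Lambda h}{n}\Big)=\int_D\chi K\,du+o\{(nh)^{-1/2}\}. \tag{5.11}$$

Apply (5.10) again, now with the masses $\mu_k$ and

$$y_k=I_k\exp\{-m(\lambda)-\psi(\lambda)-m'(\lambda)hu_k-x_k^T\gamma^*\}.$$

By (5.7), $y_k=t(u_k)V_k[1+o\{(nh)^{-1/2}\}]$, where the error is nonrandom and uniform. The equation for $\gamma^*$, (5.11) and the covariance bound of Step 2 give

$$\mathbf s=\sum\mu_k(V_k-1)x_k+o_P\{(nh)^{-1/2}\}=O_P\{(nh)^{-1/2}\},\qquad S=S_D+o(1),\qquad H=S+o_P(1).$$

The minimization is a reparametrization of (2.4). Therefore, with $w_k=(1,0)S_D^{-1}x_k\mu_k$,

$$\hat a=m(\lambda)+\psi(\lambda)+\gamma_1^*+\sum w_k(V_k-1)+o_P\{(nh)^{-1/2}\},\qquad h\{\hat b-m'(\lambda)\}=o_P(1).$$

By (5.11), $\sum w_k^2\sim\sigma_n^2$. By (5.6), the logarithmic correction in $\hat m_{g,\beta}$ differs from $\psi(\lambda)$ by at most

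$$C|\hat b-m'(\lambda)|/n=o_P\{(nh)^{-1}\}.$$

The lemma now follows from (5.9). ∎

**Proof of Theorem 1.** For the simple estimator, $g=0$, $\Lambda=L$ and $\beta=2L$. Then (5.5) follows from (5.2), the assumption $L\log(2L)=o(n)$, and the identity $Lh/n=Lh^2/(nh)$.

For the automatic estimator, let $g_j^\circ=\Delta\lfloor m_j/\Delta+U\rfloor$ for $j\le d$. On the event $\|\check m-m\|_\infty\le n^{2/3}$, we have $g=g^\circ$ unless some $m_j/\Delta+U$ lies within $2n^{2/3}/\Delta$ of an integer. This exception has probability $O(dn^{-2/15})=o(1)$. By Lemma 3, $P(g=g^\circ)\to1$. The function $g^\circ$ is independent of the data, so it suffices to verify (5.5) for each value of $U$.

Since $|g_j^\circ-m_j|\le\Delta$ for $j\le d$, (5.1) gives, for large $n$,

$$\sum_jj|m_j-g_j^\circ|\le d^2\Delta+Cnd^{-1/2}\le\beta,\qquad\Lambda\le Cnd^{1/2}+d^3\Delta\le Cn^{41/40}.$$

Thus $\Lambda=o(nd)$ and $\Lambda/(n\beta)=o(n^{-1/2})$. It remains to bound $\Lambda h/n$, and there are two cases.

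- If $L<\Delta/8$, then $|m_j|\le2L<\Delta/4$, so $g^\circ=0$. Hence $\Lambda h/n=Lh^2/(nh)=o\{(nh)^{-1}\}$.
- If $L\ge\Delta/8$, Condition (iv) forces $h=o(n^{-2/5})$. Hence $(nh)^{1/2}\Lambda h/n\le Cn^{21/40}h^{3/2}\to0$.

Lemma 4 therefore applies conditionally on $U$, with a centering that does not depend on $U$. Integrating over $U$ completes the proof. ∎

**Proof of Corollary 1.** By Theorem 1, $\hat f(\lambda)/f(\lambda)=\exp(\gamma_1^*+\sigma_nZ_n)$, where $Z_n$ is asymptotically standard normal. Expand the exponential, using $e^{\gamma_1^*}=1+B(m)+O(L^2h^4)\to1$ and $\sigma_n\to0$. Lemma 4 and $P(g=g^\circ)\to1$ give $\theta'(\lambda)/n_m(\lambda)\to1$ in probability. ∎

**Proof of Theorem 2.** For large $n$, neither $D$ nor $K^*$ depends on $n$. Given $\delta>0$, choose a smooth $\chi$ with compact support in the interior of $D$ such that $\int K^*\chi=1$ and $\nu\int\chi^2\le1+\delta$. Put

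$$v(\omega)=\chi\{(|\omega|-\lambda)/h\}\quad(|\omega|\le\pi),\qquad m^{(t)}=m+t\sigma_nv\quad(|t|\le T_0).$$

These functions lie in $\mathcal U_n(T)$ once $T$ is large. The target $m^{(t)}(\lambda)+B(m^{(t)})$ equals $m(\lambda)+B(m)+t\sigma_n$.

Let $f_t=\exp(m^{(t)})$, and let $\{P_i\}$ be an orthonormal basis of $\mathcal P_n$ in $L^2(f_t)$. By Bessel's inequality, the Fisher information for $t$ is

$$\frac{\sigma_n^2}2\sum_{i,j}\Big|\int vP_i\bar P_jf_t\Big|^2\le\frac{\sigma_n^2}2\int v^2\kappa_{m^{(t)}} .$$

Since $\|m^{(t)}-m\|_\infty\to0$, we have $\kappa_{m^{(t)}}/\kappa_m\to1$ uniformly. By Lemma 2(a) and (5.2), the right side equals

$$\{1+o(1)\}\,\frac{\sigma_n^2\,h\,n_m(\lambda)}{2\pi}\int\chi^2\le1+\delta+o(1).$$

The van Trees inequality (Gill and Levit, 1995), with prior density $T_0^{-1}\cos^2\{\pi t/(2T_0)\}$, states that the Bayes mean squared error for $t$ is at least $(I+\pi^2/T_0^2)^{-1}$ whenever the information is at most $I$. Projecting an estimator of $t$ onto $[-T_0,T_0]$ reduces its squared error and bounds it by $4T_0^2$. The inequality therefore also holds for the truncated loss when $T\ge4T_0^2$. Let $n\to\infty$, then $T\to\infty$, then $T_0\to\infty$, and finally $\delta\to0$.

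Now suppose that $h\asymp(L^2n)^{-1/5}$. Then $\sigma_n\asymp Lh^2$, so $L^2h^4=o(\sigma_n)$, and $\|m^{*\prime\prime}\|_\infty\le C_TL$ on $\mathcal U_n(T)$. Splitting the series at $j=n^{1/4}$ and using (5.1) gives

$$\sum_jj|m_j^*-m_j|\le C_T(n^{1/2}\sigma_n+n^{7/8})=o(n).$$

Hence $n_{m^*}/n_m\to1$ uniformly, and Theorem 1 applies along every sequence in $\mathcal U_n(T)$. The supremum of the truncated risk thus converges to $E\min(Z^2,T)$, with $Z$ standard normal. This tends to one as $T\to\infty$. ∎

**Proof of Theorem 3.** By (5.2), the hypothesis forces $L\ge n/2$. Also by (5.2), there is a fixed $\delta>0$ such that $n_m\le-\epsilon n/2$ on the set $A$ of points within circular distance $\delta$ of $\pm\lambda$. Lemma 2(b), with a small fixed $y$, gives $\kappa_m\le Ce^{-c_1n}$ on $A$ for some $c_1>0$.

Choose a smooth even periodic $\chi$ supported in $A$, with $0\le\chi\le2$, $\chi(\lambda)\ge1$ and $\|\chi''\|_\infty\le C$. Put $m^*=m+c_2n\chi$, where $0<c_2\le c_1/4$ is small enough that $\|m^{*\prime\prime}\|_\infty\le2L$. For every $P\in\mathcal P_n$,

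$$0\le\int|P|^2(e^{m^*}-e^m)\le e^{2c_2n}\int_A|P|^2f\le Ce^{-c_1n/2}\int|P|^2f .$$

By (2.1), all eigenvalues of $\Sigma_m^{-1}\Sigma_{m^*}$ lie in $[1,1+Ce^{-c_1n/2}]$. The Kullback–Leibler divergence between the two laws is therefore at most $Cne^{-c_1n}$. Pinsker's inequality gives the result with $c=c_2$. ∎
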